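# A First-Derivative Proof of the Small-Signal Theorem for Model-X E-values

Claude

*Autonomous unpublished manuscript*

## Abstract

Reyero-Lobo, Meziu, Arias and Grünwald (2026) compare an exponential and a coin-betting e-value for conditional independence by expanding their optimal parameters and e-powers for a weak signal. We obtain all four expansions from one short argument that differentiates only once. Until it reaches zero, the derivative of either e-power stays between two straight lines. The optimal parameter and the optimal e-power are therefore the base and the area of a region enclosed between two triangles. This gives non-asymptotic bounds with explicit remainders. The variances are those used in the original proof, and an example shows that unconditional loss variances cannot replace them. We also prove the accompanying type-I error bound directly.

## 1 Introduction

A feature $X$ is useful for predicting an output $Y$ beyond the other features $Z$ only if the *conditional independence* $X\perp\!\!\!\perp Y\mid Z$ fails. Under the *model-X* assumption (Candès et al., 2018), the law of $X$ given $Z$ is known. One can then test this hypothesis by checking whether a predictor deteriorates when $X$ is resampled. Shaer et al. (2023) and Grünwald et al. (2024) built sequential model-X tests from *e-values*, which allow the evidence to be monitored as data arrive.

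Reyero-Lobo et al. (2026), henceforth RMAG, ask how a predictor's loss should be converted into an e-value. Their central result, the *small-signal theorem* (their Theorem 3.3), compares exponentiating the loss with betting linearly on it. The purpose of this note is to give a simpler proof of that theorem. We also treat their type-I error bound (their Theorem 4.2). No result of RMAG is used, and the only external tools are calculus and textbook inequalities.

## 2 Problem statement

Let $K(\cdot\mid Z)$ be the model-X kernel. Given $(X,Y,Z)$, draw a dummy $\widetilde X$ from $K(\cdot\mid Z)$. Fix a predictor $m$ and, as in RMAG, a bounded loss $l$, with values in $[0,M]$. Write

$$
T=l(m(X,Z),Y),\qquad \widetilde T=l(m(\widetilde X,Z),Y),\qquad \mu=\mathbb E[\widetilde T\mid Y,Z].
$$

The *signal* is $\Delta=\mathbb E[\widetilde T-T]$. The *exponential* e-value is

$$
E^\eta_{\exp}=\frac{e^{-\eta T}}{C_\eta},\qquad C_\eta=\mathbb E\big[e^{-\eta\widetilde T}\mid Y,Z\big],\qquad \eta\in\mathbb R,
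$$

and the *coin-betting* e-value is

$$
E^\lambda_{\rm cb}=1+\lambda D,\qquad |\lambda|\le 1/M .
$$

The payoff $D$ may be $\widetilde T-T$, an average of this over several dummies, or the fully derandomized $\mu-T$. We only use $|D|\le M$ and $\mathbb E[D]=\Delta$. The problem is to maximize the *e-power* $\mathbb E[\log E]$ within each family.

RMAG (Appendix D.3) expand each e-power separately to second order, discard the remainder, and maximize the resulting quadratic. For coin-betting, this produces the approximate Kelly bet of Waudby-Smith and Ramdas (2024). More work is needed to obtain the stated errors in this way. The true maximizer must first be localized near zero. Even then, comparing values up to a cubic error locates it only to within $O(|\Delta|^{3/2})$, so the derivative of the remainder must also be controlled.

Tools exist for each family separately. Log-partition functions can be handled by generalized self-concordance (Bach, 2010), which bounds the third derivative by the second and integrates back. Bernstein's moment generating function bound (see Boucheron et al., 2013) gives a lower bound on the exponential e-power, with a better constant than ours.

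The closest antecedent of our argument concerns coin-betting. Owen (1990) bounds the empirical likelihood multiplier directly from its first-order condition, and Orabona (2026, Appendix A.1) derives two-sided bounds from the first-order condition for the optimal bet. Our bounds on $\lambda^\star$ come from that device and are not new. We add an identity that puts the exponential e-value in the same form, so that one inequality yields both parameters and both e-powers.

## 3 Analysis under the alternative

### 3.1 The small-signal regime

Define

$$
\sigma_0^2=\mathbb E\big[\mathbb V(\widetilde T\mid Y,Z)\big],\qquad \sigma_1^2=\mathbb V(D),\quad\text{so that}\quad \sigma_1^2+\Delta^2=\mathbb E[D^2].\tag{1}
$$

**Theorem 3.1 (Small-signal regime).** *Let either*

$$
F(t)=\mathbb E[\log E^t_{\exp}],\ \ v=\sigma_0^2,\qquad\text{or}\qquad F(t)=\mathbb E[\log E^t_{\rm cb}],\ \ v=\sigma_1^2+\Delta^2 .
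$$

*If $2M|\Delta|<v$, then $F$ has a unique maximizer $t^\star$. It has the sign of $\Delta$, and*

$$
\frac{|\Delta|}{v+M|\Delta|}\le |t^\star|\le\frac{|\Delta|}{v-M|\Delta|},
\qquad
\frac{\Delta^2}{2(v+M|\Delta|)}\le F(t^\star)\le\frac{\Delta^2}{2(v-M|\Delta|)}.\tag{2}
$$

*In particular,*

$$
\eta^\star=\frac{\Delta}{\sigma_0^2}+O(\Delta^2),\qquad
\mathbb E\big[\log E^{\eta^\star}_{\exp}\big]=\frac{\Delta^2}{2\sigma_0^2}+O(|\Delta|^3),
$$

$$
\lambda^\star=\frac{\Delta}{\sigma_1^2+\Delta^2}+O(\Delta^2),\qquad
\mathbb E\big[\log E^{\lambda^\star}_{\rm cb}\big]=\frac{\Delta^2}{2(\sigma_1^2+\Delta^2)}+O(|\Delta|^3).
$$

*In absolute value, the remainders are at most $2M\Delta^2/v^2$ for the parameters and $M|\Delta|^3/v^2$ for the e-powers.*

The proof is in Appendix A.1. For $\Delta\ge0$, it shows that $F'(t)$ is within $M\Delta t$ of the line $\Delta-vt$ for as long as $F$ is increasing.

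**Remark 3.2 (Which variances).** The statement in RMAG writes $\sigma_0^2=\mathbb V(\widetilde T)$ and $\sigma_1^2=\mathbb V(T)$, whereas their proof works with (1) and $D=\mu-T$. The two conventions agree when $\mu$ is constant. In particular, applying Theorem 3.1 to the conditional law given $(Y,Z)=(y,z)$ gives their formulas verbatim, with conditional moments and parameters depending on $(y,z)$. If their variances are read unconditionally, the formulas are false in general (Appendix B.1).

**Remark 3.3 (Constants).** The constants in the $O$-terms necessarily depend on $v$. Appendix B.2 shows that the order $M\Delta^2/v^2$ is attained.

### 3.2 Which e-value is more powerful

Suppose that $\Delta\ne0$ and that Theorem 3.1 applies to both families. If their values of $v$ differ by more than $2M|\Delta|$, then (2) shows that the family with the smaller $v$ has strictly larger e-power. Both orders occur for $D=\mu-T$ (Appendix B.3). This confirms RMAG's conclusion that neither family dominates.

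Derandomization matters in this comparison. With a single dummy,

$$
\mathbb E[(\widetilde T-T)^2]=\sigma_0^2+\mathbb E[(\mu-T)^2]\ge\sigma_0^2,
$$

so coin-betting cannot win at leading order.

## 4 Analysis under the null

Now let $(X_n,Y_n,Z_n)$ be i.i.d., with $X_n\perp\!\!\!\perp Y_n\mid Z_n$ and kernel $K$. Each triple is independent of the past $\mathcal F_{n-1}$. The predictor $\widehat m_n$ and the estimated kernel $K_n$ are $\mathcal F_{n-1}$-measurable. Given the past and the new triple, $\widetilde X_n$ is drawn from $K_n(\cdot\mid Z_n)$. For $\lambda\in[0,1/M]$, set

$$
E_n=1+\lambda\big(l(\widehat m_n(\widetilde X_n,Z_n),Y_n)-l(\widehat m_n(X_n,Z_n),Y_n)\big),\qquad E^{(n)}=\prod_{i=1}^nE_i .
$$

### 4.1 Three convergence conditions

Let $m_0(z)$ be the Bayes predictor, which minimizes $u\mapsto\mathbb E[l(u,Y)\mid Z=z]$. The excess loss is

$$
r_n(x,z,y)=l(\widehat m_n(x,z),y)-l(m_0(z),y).
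$$

Write $\mathbb E_{n-1}$ for expectation given $\mathcal F_{n-1}$. In the three scenarios of RMAG below, the deterministic number $c_n\ge0$ is the rate that they denote by $a_nb_n$.

1. **Lipschitz.** Each $r_n(\cdot,z,y)$ is $b_n(z,y)$-Lipschitz, and $\mathbb E_{n-1}[a_n(Z_n)b_n(Z_n,Y_n)]\le c_n$. Here $a_n(z)$ is the 1-Wasserstein distance between $K_n(\cdot\mid z)$ and $K(\cdot\mid z)$.
2. **Uniform.** We have $|r_n(\cdot,z,y)|\le b_n(z,y)$, and the same inequality holds with $a_n(z)=\sup_B|K_n(B\mid z)-K(B\mid z)|$.
3. **$L_2$.** We have $\mathbb E_{n-1}[r_n(X_n,Z_n,Y_n)^2]\le b_n^2$ and $a_nb_n\le c_n$, where $a_n^2=\mathbb E_{n-1}\big[\chi^2\big(K_n(\cdot\mid Z_n)\,\Vert\,K(\cdot\mid Z_n)\big)\big]<\infty$.

### 4.2 The type-I error bound

**Theorem 4.1 (Type-I error).** *Suppose that, for each $n$, one of the three conditions holds on an event $A_n\in\mathcal F_n$ of probability at least $1-\delta_n$. Then*

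$$
\mathbb E_{n-1}[E_n\mathbf 1_{A_n}]\le1+\lambda c_n,
$$

*and for all $\alpha\in(0,1)$ and $N\ge1$,*

$$
\mathbb P\Big(\max_{1\le n\le N}E^{(n)}\ge\frac1\alpha\Big)\le\sum_{n=1}^N\delta_n+\alpha\exp\Big(\lambda\sum_{n=1}^Nc_n\Big).
$$

The proof is in Appendix A.2. Its second half is the classical stopping argument behind the inequality of Ville (1939). He and Sutherland (2026) obtain a bound of the same form for a kernel statistic, without the events $A_n$.

Our one addition is to average over $Y$ first, which makes the excess loss nonnegative. In the uniform scenario, this gives the constant stated in RMAG's Theorem 4.2, whereas their Proposition 4.1(ii) has an extra factor of 2.

## 5 Discussion

In both families, the error in the linear approximation of $F'$ is controlled by a nonnegative variable whose mean can be read off from $F$ or $F'$. The fact that the e-power is still increasing is then enough to bound this error. That observation replaces the second derivatives, the Taylor remainders and the separate localization of the maximizer. Boundedness of the loss is needed for this argument, so unbounded losses must first be clipped, as RMAG do for coin-betting.

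# Supplementary Materials

## A Proofs

### A.1 Small-signal regime (Theorem 3.1)

Replacing $l$ by $M-l$ changes the signs of $\Delta$ and $t$ and preserves $v$, so assume $\Delta\ge0$. We have $F(0)=0$. Since $v>0$, the function $F$ is strictly concave: this follows from Hölder's inequality for $\log C_t$, and from concavity of the logarithm for coin-betting. For $|t|<1/M$, boundedness allows differentiation under the expectations, and $F'$ is continuous.

Fix $t\in[0,1/M)$. In each family we exhibit random variables $S$ and $R$ such that

$$
F'(t)=\Delta-vt+\mathbb E[SR],\qquad |S|\le M,\qquad R\ge0,\tag{3}
$$

and we compute $\mathbb E[R]$.

**Exponential e-value.** Take

$$
S=\widetilde T-\mu,\qquad L=e^{-t\widetilde T}/C_t,\qquad R=L-1-\log L\ge0 .
$$

Given $(Y,Z)$, the variable $S$ has mean $0$ and $L$ has mean $1$. Differentiating $F(t)=-t\,\mathbb E[T]-\mathbb E[\log C_t]$ gives

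$$
F'(t)=\mathbb E[\widetilde TL]-\mathbb E[T]=\Delta+\mathbb E[SL].
$$

Now $R=L+t\widetilde T+(\log C_t-1)$, and the last bracket depends only on $(Y,Z)$. Hence $\mathbb E[SR]=\mathbb E[SL]+tv$, which proves (3), and

$$
\mathbb E[R]=t\,\mathbb E[\widetilde T]+\mathbb E[\log C_t]=t\Delta-F(t).
$$

**Coin-betting e-value.** Take

$$
S=D,\qquad L=1/(1+tD),\qquad R=L-1+tD=t^2D^2L\ge0 .
$$

Here $F'(t)=\mathbb E[DL]$, so $\mathbb E[SR]=F'(t)-\Delta+tv$, which is (3). Since $L-1=-tDL$,

$$
\mathbb E[R]=t\Delta-tF'(t).
$$

**Two triangles.** Put $v_\pm=v\pm M\Delta$. If $F'(t)\ge0$, then $F(t)\ge0$ by concavity, so $\mathbb E[R]\le t\Delta$ in both families. Thus (3) gives

$$
\Delta-v_+t\ \le\ F'(t)\ \le\ \Delta-v_-t\qquad\text{whenever }F'(t)\ge0.\tag{4}
$$

At $t=0$ we have $R=0$, so $F'(0)=\Delta\ge0$. The hypothesis $2M\Delta<v$ gives $\Delta/v_-<1/M$, and (4) prevents $F'$ from being positive at $\Delta/v_-$. So $F'$ vanishes at some $t^\star\in[0,\Delta/v_-]$, which is the unique maximizer of $F$. Then (4) holds throughout $[0,t^\star]$, and at $t^\star$ it gives $t^\star\ge\Delta/v_+$.

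The region under the graph of $F'$ on $[0,t^\star]$ has area $F(t^\star)$. By (4), it contains the right triangle of height $\Delta$ and base $\Delta/v_+$, and it lies inside the one of height $\Delta$ and base $\Delta/v_-$. Comparing areas completes (2).

Finally, $v_\pm>v/2$ gives

$$
\Big|\frac1{v_\pm}-\frac1v\Big|=\frac{M\Delta}{v\,v_\pm}\le\frac{2M\Delta}{v^2}.
$$

Multiplying by $\Delta$ and by $\Delta^2/2$ yields the stated remainders. ∎

### A.2 Type-I error (Theorem 4.1)

**One step.** Let $\bar r(x,z)$ be the average of $r_n(x,z,Y)$ over the law of $Y$ given $Z=z$. Then $\bar r\ge0$, because $m_0$ is the Bayes predictor. Under the null, $Y_n$ is independent of $(X_n,\widetilde X_n)$ given $Z_n$ and the past. The terms in $m_0$ cancel in the loss difference, so

$$
\mathbb E_{n-1}[E_n]=1+\lambda\,\mathbb E_{n-1}\Big[\int\bar r(x,Z_n)\,(K_n-K)(dx\mid Z_n)\Big].
$$

On $A_n$, the last expectation is at most $c_n$. To see this, let $\bar b(z)$ be the corresponding average of $b_n(z,Y)$ in the first two scenarios.

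1. The function $\bar r(\cdot,z)$ is $\bar b(z)$-Lipschitz, so coupling the two kernels bounds the integral by $a_n(z)\bar b(z)$.
2. We have $0\le\bar r(\cdot,z)\le\bar b(z)$, and the positive part of $(K_n-K)(\cdot\mid z)$ has mass $a_n(z)$. This gives the same bound.
3. Write $K_n-K=(dK_n/dK-1)K$. By Cauchy–Schwarz, the expectation is at most $a_n\,\mathbb E_{n-1}[\bar r(X_n,Z_n)^2]^{1/2}$. By Jensen's inequality, this is at most $a_nb_n$.

So, up to a null set, $A_n$ is contained in the $\mathcal F_{n-1}$-measurable event $\{\mathbb E_{n-1}[E_n]\le1+\lambda c_n\}$. Since $E_n\ge0$, the first claim follows.

**Stopping.** Let $V_0=1$. Put $V_n=V_{n-1}E_n\mathbf 1_{A_n}$ if $V_{n-1}<1/\alpha$, and $V_n=V_{n-1}$ otherwise. The first claim gives

$$
\mathbb E[V_n]\le(1+\lambda c_n)\,\mathbb E[V_{n-1}],\qquad\text{hence}\qquad \mathbb E[V_N]\le\exp\Big(\lambda\sum_{n=1}^Nc_n\Big).
$$

If $E^{(n)}$ reaches $1/\alpha$ by time $N$, then either one of $A_1,\dots,A_N$ fails or $V_N\ge1/\alpha$. A union bound and Markov's inequality finish the proof. ∎

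## B Examples

These examples support the remarks in Section 3 and are not used in the proofs.

### B.1 Unconditional variances give the wrong expansion

Let $X$, $Z$ and $\xi$ be independent. Take $X$ uniform on $\{\pm1\}$, $Z$ uniform on $\{0,1\}$, and $\xi\in\{\pm1\}$ with $\mathbb P(\xi=1)=1/2+2\Delta$. Let $Y=XZ\xi$ and $m(x,z)=xz$, with the 0–1 loss.

Then $T=Z\mathbf 1\{\xi=-1\}$, and $\widetilde T$ is Bernoulli$(Z/2)$ given $(X,Y,Z)$. The signal is $\Delta$. As $\Delta\to0$, both $\mathbb V(T)$ and $\mathbb V(\widetilde T)$ tend to $3/16$. The unconditional reading therefore predicts $\eta^\star\sim\lambda^\star\sim16\Delta/3$.

However, $\sigma_0^2=\mathbb E[(\mu-T)^2]=1/8$ and $\mathbb E[(\widetilde T-T)^2]=1/4$. Theorem 3.1 gives $\eta^\star\sim8\Delta$. It gives $\lambda^\star\sim8\Delta$ for $D=\mu-T$, and $\lambda^\star\sim4\Delta$ for $D=\widetilde T-T$. The predicted e-powers are wrong by the same factors.

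### B.2 The remainder must depend on $v$

Take $Z$ constant and $X$ uniform modulo $k\ge3$. Let $Y=X+\xi \bmod k$, where $\xi$ is independent of $X$ and $\mathbb P(\xi=0)=1/k+\Delta$. Use $m(x)=x$ and the 0–1 loss, so that $M=1$.

Then $D=\mu-T$ takes the values $a=1-1/k$ and $-b=-1/k$, and $v=ab+(a-b)\Delta$. For small $\Delta$, solving $F'=0$ gives

$$
\lambda^\star=\frac{\Delta}{ab}=\frac{\Delta}{v-(1-2/k)\Delta}.
$$

Thus $\lambda^\star-\Delta/v\sim(1-2/k)\Delta^2/v^2$ as $\Delta\to0$. The limit $ab$ of $v$ is arbitrarily small for large $k$.

### B.3 Neither family dominates

Keep the model of Appendix B.2 with $k=3$. Now let $\xi$ equal $0,1,2$ with probabilities $p+\Delta$, $1-2p$, $p-\Delta$, and use the loss $l(u,y)=((y-u)\bmod3)/2$.

Given $Y$, the loss $\widetilde T$ is uniform on $\{0,\tfrac12,1\}$, while $T=\xi/2$. So the signal is $\Delta$, and

$$
\sigma_0^2=\frac16,\qquad \mathbb E[(\mu-T)^2]=\frac p2 .
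$$

By (2), for all small $\Delta>0$, derandomized coin-betting has the larger e-power when $p=1/4$, and the exponential e-value has the larger e-power when $p=1/2$.
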